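# How Many Demonstrations Is a Constraint Worth? A Square-Root Law for Task Descriptions in In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictive effective sample size (ESS) prices a task description in demonstrations. Nguyen, Jiang and Kong (2026) showed that, in Gaussian linear regression, the ESS of a Gaussian description levels off as the number $n$ of demonstrations grows. We study descriptions that instead confine the task to a set, for the Bayes-optimal predictor in a fixed dimension $d$. The ESS of every nontrivial constraint diverges, at every positive reliability. If the boundary area is finite, the ESS is asymptotic to $L\sqrt n$, where $L$ is an explicitly weighted boundary area. Otherwise its ratio to $\sqrt n$ is unbounded. We prove sharp lower bounds on $L$. At specificity at least $c$ and reliability $p$, its infimum tends to $0.903\ldots\times p\sqrt{c/(d+2)}$ as the baseline prior becomes vague. Among yes/no statements of a given probability, half-spaces minimize it. We also bound the growth from above for statements with finitely many answers, and construct matching examples: a single yes/no statement can be worth order $n/\log^2 n$ demonstrations, but none is worth order $n/\log n$.

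## 1 Introduction

In the Bayesian account of in-context learning (ICL), a model uses its prompt to infer a latent task (Xie et al., 2022). Nguyen et al. (2026) added task descriptions to this account. They treat a description as a prior with a *specificity* $c$ and a *reliability* $p$, and they measure it by the number of demonstrations it replaces, its ESS. In Gaussian linear regression, every description they analyze has a finite value after many demonstrations. For a reliable description of the whole task, this value is $c-c_0$, where $c_0$ is the precision of the baseline prior.

Their descriptions make some tasks more likely but exclude none. Instructions often work by exclusion: "the first weight is positive", or "each weight is within 0.2 of the listed value". The notes in their message-sorting experiment are of this kind, and the Bayes-optimal ESS of one such note rises from $3.7$ to $14.8$ over four demonstrations. Their theory does not cover such descriptions. How far can a description that excludes tasks improve on the Gaussian value, and how much must it improve on it?

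We answer these questions in their regression model, for the Bayes-optimal predictor, with $d$ fixed and $n\to\infty$. We call a description a *constraint* if its prior is the baseline prior restricted to a set. Its value after many demonstrations is governed by the boundary of that set.

We make four contributions:

- **We show that the value of a nontrivial constraint never levels off.** Its ESS diverges for every $p>0$. When the boundary area is finite, the ESS is asymptotic to $L\sqrt n$ with an explicit $L$, and no smoothness is needed (Section 3).
- **We prove sharp lower bounds on $L$.** Balls are extremal at a given specificity in the limit of a vague baseline prior. Half-spaces are extremal among yes/no statements of a given probability (Section 4).
- **We find the exact discount for unreliability.** A yes/no statement with equally likely answers and finite boundary area keeps less than the fraction $p^2$ of its value when $p<1$, in every dimension (Section 5).
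- **We determine how fast the value of one bit can grow.** Suppose $g(n)/\sqrt n$ is nondecreasing and $g(n)/n$ is nonincreasing. Then some yes/no statement has ESS of order $g(n)$ if and only if $\sum_n g(n)/n^2<\infty$ (Section 6).

## 2 Problem Setup

**Tasks and demonstrations.** We use the model of Nguyen et al. (2026). The task $w$ has baseline prior $Q_0=\mathcal N(0,\tau_0^2I_d)$, with density $q_0$ and precision $c_0=\tau_0^{-2}$. The demonstrations $D_n$ are $n$ pairs $(x_i,\,w^\top x_i+\epsilon_i)$. The inputs, the noise terms and the query input are independent standard Gaussians, independent also of the task and its description.

**Error and ESS.** Let $R^{\rm desc}(n)$ and $R^{\rm base}(n)$ be the Bayes-optimal mean squared errors for the noiseless query output, with and without the description. Each equals the mean squared distance from the corresponding posterior mean to $w$. With $R^{\rm base}$ interpolated linearly between integers, the ESS is defined by
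$$R^{\rm base}(n+\mathrm{ESS}_n)=R^{\rm desc}(n).$$

**Definition 1 (Constraint).** A constraint consists of a random label $M$ with law $\lambda$ and a jointly measurable family of sets $A_m\subseteq\mathbb R^d$, such that $a_m=Q_0(A_m)>0$ and $\int Q_0(\cdot\mid A_m)\,\lambda(dm)=Q_0$. At reliability $p\in(0,1]$, the task given $M=m$ has prior
$$p\,Q_0(\cdot\mid A_m)+(1-p)\,Q_0 .$$
The constraint is *nontrivial* if $a_M<1$ with positive probability. Its *specificity* is $c=d/\mathbb E v_M$, where $v_m$ is the trace of the covariance of $Q_0(\cdot\mid A_m)$.

This is the mixture prior of Nguyen et al., with a restricted prior in place of their Gaussian component. Two kinds of constraint recur below.

- A *statement* partitions $\mathbb R^d$ into finitely many cells of positive probability. When relevant, it names the cell containing $w$, so $\lambda(m)=a_m$. A *yes/no statement* has two cells.
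- A *tolerance* has a bounded shape $\Omega$ of volume $|\Omega|>0$. When relevant, it reports $m=w-U$, where $U$ is uniform on $\Omega$ and independent of $w$. Here $A_m=m+\Omega$ and $\lambda(dm)=a_m\,dm/|\Omega|$.

**Boundary area.** The perimeter of a set under $Q_0$ is
$$\operatorname{Per}(A)=\sup\Big\{\int_A\operatorname{div}(q_0\eta)\,dx:\ \eta\in C_c^1(\mathbb R^d;\mathbb R^d),\ \|\eta\|\le1\Big\}.$$
For a piecewise smooth set, it is the integral of $q_0$ over the boundary. The *boundary area* of a constraint is
$$\beta=\mathbb E\big[\operatorname{Per}(A_M)/a_M\big].$$
For a statement, $\beta$ is the sum of the perimeters of the cells. For a tolerance, Fubini's theorem gives $\beta=|\partial\Omega|/|\Omega|$, where $|\partial\Omega|$ is the Euclidean perimeter.

## 3 The Value of a Constraint

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define
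$$\kappa(p,a)=\int_{\mathbb R}\frac{p^2\varphi(z)^2}{p\,\Phi(z)+(1-p)a}\,dz,\qquad \kappa_0=\int_{\mathbb R}\frac{\varphi(z)^2}{\Phi(z)}\,dz\approx0.903 .$$
The function $\kappa(p,a)$ is nonincreasing in $a$, lies between $p^2/(2\sqrt\pi)$ and $p\kappa_0$, and tends to $p\kappa_0$ as $a\to0$. At $p=1$ it equals $\kappa_0$. The *coefficient* of a constraint is
$$L=\frac1d\,\mathbb E\Big[\kappa(p,a_M)\,\frac{\operatorname{Per}(A_M)}{a_M}\Big].\tag{1}$$
It is finite exactly when $\beta$ is finite. For a reliable constraint, $L=\kappa_0\beta/d$.

**Proposition 1 (Square-root law).** *Fix $d$, $\tau_0$, $p\in(0,1]$ and a nontrivial constraint.*

*(i) $L>0$, and $\mathrm{ESS}_n\to\infty$ as $n\to\infty$.*

*(ii) If $\beta<\infty$, then $\mathrm{ESS}_n/\sqrt n\to L$.*

*(iii) Whether or not $\beta$ is finite,*
$$\limsup_{n\to\infty}\frac{\mathrm{ESS}_n}{\sqrt n}=\lim_{n\to\infty}\frac{\sqrt n}{2}\sum_{j\ge n}\frac{\mathrm{ESS}_j}{j^2}=L .$$

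The exponent has a simple interpretation. After $n$ demonstrations the posterior has width about $n^{-1/2}$, so it straddles the boundary with probability of order $\beta n^{-1/2}$. When it does, the constraint removes a constant share of the variance $1/n$ across the boundary. The error falls by order $\beta n^{-3/2}$, while one more demonstration lowers it by about $d/n^2$. All proofs are in Appendix A.

**Specificity does not determine the value.** The statement that says whether $\|w\|$ exceeds its median leaves the prior mean at zero. Its specificity is $c_0$ and its zero-shot ESS is $0$, as for an empty description. Its ESS still grows as $\sqrt n$.

## 4 The Least Valuable Constraints

Among all reliable descriptions of specificity $c$, the Gaussian one is the least valuable. Indeed, its optimal predictor is ridge regression centered at the prior mean, whose error depends on the prior only through $\mathbb Ev_M$. For constraints, the minimum has a different order. Write $\mathcal U=\varphi\circ\Phi^{-1}$.

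**Proposition 2 (Sharp bounds on the coefficient).** *Fix $d$ and $p\in(0,1]$.*

*(i) Let $L_{\min}$ be the infimum of $L$ over constraints of specificity at least $c$. With $c$ fixed,*
$$L_{\min}\longrightarrow p\,\kappa_0\sqrt{\frac{c}{d+2}}\qquad\text{as }\tau_0\to\infty .$$
*The tolerance whose shape is a ball of radius $\sqrt{(d+2)/c}$ attains this limit. For $p=1$ and every $\tau_0$,*
$$\kappa_0\Big(\sqrt{\tfrac{c}{d+2}}-\sqrt{\tfrac{c_0}{d}}\Big)\le L_{\min}\le\kappa_0\sqrt{\tfrac{c}{d+2}} .$$

*(ii) A yes/no statement whose cells have probabilities $a$ and $1-a$ has*
$$L\ge\frac{\sqrt{c_0}}{d}\,\big[\kappa(p,a)+\kappa(p,1-a)\big]\,\mathcal U(a),$$
*with equality exactly when the cells are half-spaces up to null sets. Among statements with $k$ equally likely cells, where $2\le k\le d+1$, the minimum of $L$ is*
$$\frac{\sqrt{2c_0}}{d}\,\kappa(p,1/k)\,\mathbb E\max_{j\le k}\xi_j,$$
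*where the $\xi_j$ are independent standard normals.*

*(iii) A reliable tolerance with convex shape and $\operatorname{Cov}(U)=\tau^2I_d$ has*
$$\frac{\kappa_0}{\tau}\sqrt{\frac1{d+2}}\le L\le\frac{\kappa_0}{\tau}\sqrt{\frac d{d+2}} .$$
*The ball attains the lower bound and the regular simplex attains the upper bound.*

**The shape matters even when the covariance is fixed.** In the running example of Nguyen et al., $d=5$, $\tau=0.1$ and $\tau_0^2=10$, and the reliable Gaussian description's ESS tends to $99.9$. Reliable tolerances with the same $\tau$ have coefficients of about $3.4$ for the ball, $5.2$ for the cube and $7.6$ for the simplex. Each is eventually worth more than a thousand demonstrations.

## 5 The Discount for Unreliability

A predictor that is told whether the description is relevant keeps the fraction $p$ of its error reduction. For Gaussian descriptions, not being told costs a bounded number of further demonstrations, which Nguyen et al. find to be below $0.03$ in their examples with $d\ge5$. For a statement, not being told can cost a fixed share of a diverging value.

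**Corollary 3 (Discount).** *Let $0<p<1$. For a nontrivial constraint with $\beta<\infty$, let $\rho(p)$ be the limit as $n\to\infty$ of its ESS at reliability $p$ divided by its ESS at reliability $1$.*

*(i) For a yes/no statement with equally likely answers,*
$$\rho(p)=\frac{2p^2}{\kappa_0}\int_{\mathbb R}\frac{\varphi(z)^2}{1-p^2(2\Phi(z)-1)^2}\,dz<p^2 .$$

*(ii) For a tolerance of fixed shape, $\rho(p)\to p$ as $\tau_0\to\infty$.*

The discount in part (i) depends on neither the dimension nor the shape of the cells. Numerical integration gives $\rho(0.9)\approx0.66$. A one-in-ten chance of irrelevance thus removes about a third of the statement's value after many demonstrations.

## 6 The Most Valuable Statements

A statement with infinite boundary area can be worth much more than $\sqrt n$ demonstrations. Its finite entropy limits how much more.

**Proposition 4 (Attainable growth).** *Fix $d$, $\tau_0$ and $p\in(0,1]$.*

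*(i) Every statement satisfies $\mathrm{ESS}_n=o(n)$ and $\sum_{n\ge1}\mathrm{ESS}_n/n^2<\infty$.*

*(ii) Let $g>0$, with $g(n)/\sqrt n$ nondecreasing and $g(n)/n$ nonincreasing. There is a yes/no statement with $\mathrm{ESS}_n=\Theta(g(n))$ if and only if $\sum_n g(n)/n^2<\infty$.*

*(iii) For any sequences $g_n\to\infty$ and $h_n=o(n)$, there is a yes/no statement with $\mathrm{ESS}_n<g_n$ for infinitely many $n$ and $\mathrm{ESS}_n>h_n$ for infinitely many $n$.*

**One bit can be worth almost linearly many demonstrations.** Part (ii) gives every rate $n^\alpha$ with $1/2\le\alpha<1$, and also $n/\log^2n$. Part (i) excludes $n/\log n$. The constructed statement concerns only the first coordinate of the task and does not depend on $n$.

**The general bounds cannot be strengthened.** By part (iii), neither $\mathrm{ESS}_n\to\infty$ nor $\mathrm{ESS}_n=o(n)$ holds with a rate common to all statements. In particular, the upper limit in Proposition 1(iii) need not be a limit when $\beta=\infty$.

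## 7 Related Work

**Descriptions and prior sample size.** The closest work is that of Nguyen et al. (2026), from whom we take the model and the ESS. Their ESS adapts that of Reimherr et al. (2021). They express their limits through the Fisher information of the description's prior, which is infinite when the prior density jumps. Curvature-based definitions of prior sample size (Morita et al., 2008; Neuenschwander et al., 2020) use derivatives of the log prior, which a reliable constraint leaves unchanged inside its set. Tong et al. (2026) study how instructions and demonstrations interact for a finite set of tasks.

**Estimation in Gaussian noise.** Our first lemma uses the classical link between Bayes error and Fisher information (Brown, 1971), with a matrix monotonicity of the kind studied by Reeves et al. (2018). Wu and Verdú (2011) study the low-noise behavior of the Bayes error. For an interval in one dimension, the square-root order is a routine calculation. Proposition 1 treats arbitrary measurable sets, random inputs and every positive reliability. The summability in Proposition 4(i) rests on the relation between information and estimation error (Guo et al., 2005). For isotropic Gaussian noise, Kindler et al. (2015) show that half-spaces are the most informative Boolean functions of a given mean. That result is an integrated counterpart of the reliable yes/no case of Proposition 2(ii).

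**Perimeter and heat flow.** Ledoux (1994) and Miranda et al. (2007) relate perimeter to a quadratic functional of a smoothed indicator. Our functional carries a nonlinear weight, which is singular when $p=1$. We analyze it with the gradient bound of Bakry and Ledoux (1996), which Neeman (2014) used to test surface area, and with the Cauchy–Schwarz argument of Modica and Mortola (1977). The geometric inequalities behind Proposition 2 are known, and our contribution is to show that they govern the ESS. In learning theory, the Gaussian surface area of a set of inputs bounds how hard that set is to learn (Klivans et al., 2008; Pesenti et al., 2026). Here the set consists of tasks, and its surface area measures the value of being told it.

## 8 Discussion

We asked how far a description that excludes tasks can improve on the Gaussian value. Every nontrivial constraint eventually improves on it by an unbounded factor. With finite boundary area the growth is of order exactly $\sqrt n$, and isoperimetry gives its least coefficient. With infinite area, one bit can come within a squared logarithm of linear growth. Specificity and reliability therefore do not determine even the order of a description's value after many demonstrations.

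**Limitations and future work.** Our results are limits in $n$ at fixed $d$, and we do not bound how soon they take effect. They require sharp boundaries. If the probability of answering yes is a Lipschitz function of the task bounded away from $0$ and $1$, the ESS stays bounded (Appendix A.4). The extremal constraint in Proposition 2(i) uses overlapping sets, and we do not identify the best partition of a given specificity. Whether trained models realize the square-root growth is also open.

## Impact Statement

This paper is theoretical. Its conclusions concern an ideal predictor on a synthetic task and give no guarantee about deployed language models.

## A Proofs

**Notation.** Let $\xi\sim\mathcal N(0,I_d)$. For $G\succeq0$, write $P_Gf(x)=\mathbb Ef(x+G^{1/2}\xi)$, and let $P_t=P_{tI_d}$. For $0\le t\le\tau_0^2$, let $\nu_t=\mathcal N(0,(\tau_0^2-t)I_d)$, with density $q_t$ when $t<\tau_0^2$.

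**Standard facts.** Three facts are used repeatedly.

**(F1)** *Gaussian isoperimetry* (Sudakov and Tsirelson, 1974; Borell, 1975). Let $q$ be the density of $\mathcal N(x,tI_d)$, and let $A$ have locally finite perimeter, with perimeter measure $|D\mathbf 1_A|$. Then
$$\mathcal U\Big(\int_Aq\Big)\le\sqrt t\int q\,d|D\mathbf 1_A| .$$
When $0<\int_Aq<1$, equality holds exactly for half-spaces, up to null sets (Carlen and Kerce, 2001).

**(F2)** *Bounded variation* (Ambrosio et al., 2000, Chapter 3). If $\operatorname{Per}(A)<\infty$, then $\operatorname{Per}(A)=\int q_0\,d|D\mathbf 1_A|$. The total variation $V(f)$ of an integrable $f\ge0$ satisfies
$$\|f(\cdot+z)-f\|_1\le\|z\|V(f),\qquad V(f)=\int_0^\infty|\partial\{f>s\}|\,ds .$$
The product rule gives $V(q_0\mathbf 1_A)\le\operatorname{Per}(A)+c_0\int_A\|w\|\,dQ_0$. The Euclidean isoperimetric inequality gives $|\partial E|\ge d|E|/r$ when $E$ has the volume of a ball of radius $r$.

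**(F3)** *Itô's formula.* If $f$ takes values in a compact interval on which $F$ is $C^2$, then
$$\int F(f)\,dQ_0-\int F(P_tf)\,d\nu_t=\frac12\int_0^t\!\!\int F''(P_sf)\,\|\nabla P_sf\|^2\,d\nu_s\,ds .$$
This is Itô's formula for the martingale $P_{\tau_0^2-s}f(B_s)$, where $B$ is a Brownian motion.

### A.1 From Demonstrations to Gaussian Smoothing

In this subsection, a description is any joint law $r_m(w)\,\lambda(dm)\,Q_0(dw)$ with marginals $\lambda$ and $Q_0$ and with each $r_m$ bounded. A constraint has $r_m=p\mathbf 1_{A_m}/a_m+1-p$. Define
$$\Delta_n=R^{\rm base}(n)-R^{\rm desc}(n),\qquad J(t)=\iint\frac{\|\nabla P_tr_m\|^2}{P_tr_m}\,d\nu_t\,\lambda(dm).$$

**Lemma 5.** *The function $J$ is finite and nonincreasing on $(0,\tau_0^2]$. For $\varepsilon\in(0,1)$ and all $n\ge n_0(\varepsilon,d,\tau_0)$,*
$$(1-\varepsilon)\,J\Big(\frac{1+\varepsilon}n\Big)\le n^2\Delta_n\le(1+\varepsilon)\,J\Big(\frac{1-\varepsilon}n\Big)+\varepsilon .\tag{2}$$
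*Moreover, uniformly over descriptions,*
$$\frac{n^2\Delta_n}{d}=(1+o(1))\,\frac{\mathrm{ESS}_n}{1+\mathrm{ESS}_n/n}.\tag{3}$$
*In particular, $\mathrm{ESS}_n\ge(1-o(1))\,n^2\Delta_n/d$. If $n\Delta_n\to0$, then $\mathrm{ESS}_n=(1+o(1))\,n^2\Delta_n/d$.*

*Proof.* Fix the inputs. Without the description, the posterior is $\mathcal N(\mu,G)$, where $G=(c_0I_d+\sum_ix_ix_i^\top)^{-1}$ and $\mu\sim\mathcal N(0,\tau_0^2I_d-G)$. Given $D_n$, the label has density $P_Gr_m(\mu)$ with respect to $\lambda$. Differentiating the Gaussian density gives
$$\mathbb E[w\mid M=m,D_n]-\mu=\frac{G\,\nabla P_Gr_m(\mu)}{P_Gr_m(\mu)} .\tag{4}$$
By orthogonality, $\Delta_n$ is the mean square of this shift. Hence $\Delta_n=\mathbb E\operatorname{tr}(G^2S(G))$, where
$$S(G)=\int\mathbb E_\mu\Big[\frac{\nabla P_Gr_m(\mu)\,\nabla P_Gr_m(\mu)^\top}{P_Gr_m(\mu)}\Big]\lambda(dm).$$
By the law of total variance, the mean square of the shift given $D_n$ is at most $\operatorname{tr}G$. The same computation with $G=tI_d$ gives $J(t)=\operatorname{tr}S(tI_d)\le d/t$.

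Let $0\prec G\preceq G'\preceq\tau_0^2I_d$. Since $P_{G'}=P_{G'-G}P_G$, the Cauchy–Schwarz inequality gives, for every vector $v$,
$$\frac{(v^\top\nabla P_{G'}r_m)^2}{P_{G'}r_m}\le P_{G'-G}\Big[\frac{(v^\top\nabla P_Gr_m)^2}{P_Gr_m}\Big].$$
Integrating against $\mathcal N(0,\tau_0^2I_d-G')$ and $\lambda$ shows that $S(G')\preceq S(G)$. Thus $J$ is nonincreasing. If the eigenvalues of $G$ lie in $[t_1,t_2]$, it also follows that
$$t_1^2J(t_2)\le\operatorname{tr}(G^2S(G))\le t_2^2J(t_1).$$
Because $d$ is fixed, the eigenvalues of $nG$ lie within $\varepsilon/3$ of $1$ except on an event of exponentially small probability. On that event, $\operatorname{tr}(G^2S(G))\le d\tau_0^2$. This proves (2).

The Sherman–Morrison formula gives
$$R^{\rm base}(n)-R^{\rm base}(n+1)=\mathbb E\frac{\xi^\top G^2\xi}{1+\xi^\top G\xi}.$$
The integrand is at most $\tau_0^2$, so the same concentration shows that this difference is $(1+o(1))\,d/n^2$. Integrating the slope of the interpolated baseline curve, we obtain
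$$\Delta_n=(1+o(1))\int_n^{n+\mathrm{ESS}_n}\frac{d}{s^2}\,ds,$$
which is (3). ∎

### A.2 The Square-Root Law

For a set $A$ with $a=Q_0(A)>0$, write $u=P_t\mathbf 1_A$ and
$$J_A(t)=\int\frac{p^2\|\nabla u\|^2}{pu+(1-p)a}\,d\nu_t .$$
For a constraint, $J(t)=\mathbb E[J_{A_M}(t)/a_M]$.

We first record a lower bound that holds for every measurable $A$. If $\psi\ge0$ is continuous on $[0,1]$, then
$$\liminf_{t\to0}\int\psi(u)\,\|\nabla u\|\,d\nu_t\ge\operatorname{Per}(A)\int_0^1\psi .\tag{5}$$
To see this, let $\Psi(s)=\int_0^s\psi$, and take $\eta$ as in the definition of the perimeter. Integration by parts bounds the integral on the left from below by $\int\Psi(u)\operatorname{div}(q_t\eta)\,dx$. Since $u\to\mathbf 1_A$ almost everywhere, this tends to $\Psi(1)\int_A\operatorname{div}(q_0\eta)\,dx$. Taking the supremum over $\eta$ gives (5).

**Lemma 6.** *If $\operatorname{Per}(A)<\infty$, then $\sqrt t\,J_A(t)\to\kappa(p,a)\operatorname{Per}(A)$ as $t\to0$. For $t\le\tau_0^2/2$,*
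$$\sqrt t\,J_A(t)\le C(d,\tau_0)\Big[\operatorname{Per}(A)+\int_A(1+\|w\|^2)\,dQ_0\Big].\tag{6}$$

*Proof.* The case $a=1$ is trivial, so assume $a<1$. Then $0<u<1$ everywhere. The proof has three parts.

*Part I: bounded weights.* For a unit vector $v$,
$$\sqrt t\,v^\top\nabla u(x)=\mathbb E[\mathbf 1_A(x+\sqrt t\,\xi)\,v^\top\xi].$$
Among events of probability $u(x)$, an upper tail of $v^\top\xi$ maximizes this expectation, with value $\mathcal U(u(x))$. Hence
$$\theta:=\sqrt t\,\|\nabla u\|/\mathcal U(u)\le1 .$$
Apply (F1) at each $x$ and integrate against $\nu_t$. Since $\nu_t*\mathcal N(0,tI_d)=Q_0$,
$$\int\|\nabla u\|\,d\nu_t\le\frac1{\sqrt t}\int\mathcal U(u)\,d\nu_t\le\operatorname{Per}(A).\tag{7}$$
By (5) with $\psi=1$, the first two terms of (7) both tend to $\operatorname{Per}(A)$. Since $(1-\theta)\|\nabla u\|\le\mathcal U(u)/\sqrt t-\|\nabla u\|$, it follows that $\int(1-\theta)\|\nabla u\|\,d\nu_t\to0$.

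Now let $\psi:[0,1]\to[0,b]$ be continuous, and apply (5) to both $\psi$ and $b-\psi$. The two integrals sum to at most $b\operatorname{Per}(A)$, which is the sum of their lower bounds. Each therefore converges to its lower bound. Inserting $\theta$ changes the first by $o(1)$, so
$$\int\psi(u)\,\theta\,\|\nabla u\|\,d\nu_t\longrightarrow\operatorname{Per}(A)\int_0^1\psi .\tag{8}$$

*Part II: small values of $u$.* The function $\mathcal U(s)/s$ is decreasing and tends to infinity as $s\to0$. Fix $\delta\in(0,1)$, and set
$$b=\frac{\mathcal U(\delta)}{\delta},\qquad T=\sqrt t\int_{\{u<\delta\}}\frac{\|\nabla u\|^2}{u}\,d\nu_t .$$
Let $t\le\tau_0^2/2$ and $\sigma^{-2}=t^{-1}-c_0$, so that $t\le\sigma^2\le2t$. Take $w\sim Q_0$ independent of $\xi$, and put $y=w+\sigma\xi$ and $x=ty/\sigma^2$. Then $x\sim\nu_t$ and $w\mid x\sim\mathcal N(x,tI_d)$. Thus $t\nabla u(x)=\mathbb E[\mathbf 1_A(w)(w-x)\mid x]$, and Cauchy–Schwarz gives
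$$t^2\|\nabla u\|^2/u\le\mathbb E\big[\mathbf 1_A(w)\|w-x\|^2\mid x\big].$$
Also $w-x=c_0tw-(t/\sigma)\xi$, so $\|w-x\|^2\le2c_0^2t^2\|w\|^2+2t\|\xi\|^2$. Define
$$Y=\{y:u(ty/\sigma^2)<\delta\},\qquad H(z)=\int_Y(q_0\mathbf 1_A)(y-\sigma z)\,dy .$$
Here $H(z)$ is the probability, given $\xi=z$, that $w\in A$ and $u(x)<\delta$. Therefore
$$T\le2c_0^2\sqrt t\int_A\|w\|^2\,dQ_0+\frac2{\sqrt t}\,\mathbb E\big[H(\xi)\|\xi\|^2\big].$$

By (7), $\mathbb EH(\xi)=\int_{\{u<\delta\}}u\,d\nu_t\le\sqrt t\operatorname{Per}(A)/b$. By (F2), $H$ is Lipschitz with constant $\sigma V$, where $V=V(q_0\mathbf 1_A)$. Hence $H(z)\le\mathbb EH(\xi)+\sigma V(\|z\|+\sqrt d)$. For $r\ge0$, use this bound where $\|\xi\|>r$, and use $\|\xi\|^2\le r^2$ elsewhere. This gives
$$T\le2c_0^2\sqrt t\int_A\|w\|^2\,dQ_0+\frac{2(r^2+d)}{b}\operatorname{Per}(A)+3V\,\mathbb E\big[\|\xi\|^2(\|\xi\|+\sqrt d)\,\mathbf 1_{\{\|\xi\|>r\}}\big].\tag{9}$$
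The right side vanishes if we let $t\to0$, then $\delta\to0$, and then $r\to\infty$.

*Part III: the limit.* Let
$$\psi(s)=\frac{p^2\,\mathcal U(s)}{ps+(1-p)a}.$$
Then $\sqrt tJ_A(t)=\int\psi(u)\,\theta\,\|\nabla u\|\,d\nu_t$, and the substitution $s=\Phi(z)$ gives $\int_0^1\psi=\kappa(p,a)$. Since $\psi(s)\le\mathcal U(s)/s$, the truncation $\min(\psi,b)$ equals $\psi$ on $[\delta,1]$. It also extends continuously to $[0,1]$. Consequently,
$$0\le\sqrt t\,J_A(t)-\int\min(\psi(u),b)\,\theta\,\|\nabla u\|\,d\nu_t\le T .$$
Equations (8) and (9), with monotone convergence as $b\to\infty$, give the limit. For (6), take $\delta=1/2$ and $r=0$, bound the truncated integral by $b\operatorname{Per}(A)$ using (7), and bound $V$ by (F2). ∎

*Proof of Proposition 1.* We prove part (ii), then part (iii), then part (i).

*(ii) Finite area.* Divide (6) by $a_M$. The resulting bound is integrable, because $\beta<\infty$ and the priors $Q_0(\cdot\mid A_M)$ average to $Q_0$. Dominated convergence gives $\sqrt tJ(t)\to dL$. By (2), $n^2\Delta_n/\sqrt n\to dL$. In particular $n\Delta_n\to0$, so (3) gives $\mathrm{ESS}_n/\sqrt n\to L$.

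*(iii) Arbitrary area.* For $\beta<\infty$ the claim follows from part (ii), so let $\beta=\infty$. Write $K(t)=\int_0^tJ(s)\,ds$. The denominator in $J_A$ is at most $1$ and $J$ is nonincreasing, so
$$p^2\,\mathbb E\Big[\frac1{a_M}\int\|\nabla u\|^2\,d\nu_t\Big]\le J(t)\le\frac{K(t)}t ,$$
where now $u=P_t\mathbf 1_{A_M}$. The first inequality and (F3) with $F(s)=s^2$ give
$$p^2\,\mathbb E\Big[\frac1{a_M}\int u(1-u)\,d\nu_t\Big]\le K(t).$$
By Cauchy–Schwarz,
$$p^2\,\mathbb E\Big[\frac1{a_M}\int\sqrt{u(1-u)}\,\|\nabla u\|\,d\nu_t\Big]\le\frac{K(t)}{\sqrt t}.$$
By (5) and Fatou's lemma, the left side tends to infinity as $t\to0$. For large $n$, Lemma 5 with $\varepsilon=1/2$ and the monotonicity of $J$ give
$$\sum_{j\ge n}\frac{\mathrm{ESS}_j}{j^2}\ge\frac1{3d}\sum_{j\ge n}\frac{J(3/(2j))}{j^2}\ge\frac{K(1/n)}{9d}.$$
Thus $\sqrt n$ times the sum tends to infinity, which also forces $\limsup\mathrm{ESS}_n/\sqrt n=\infty$.

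*(i) Divergence.* By (F1), $\operatorname{Per}(A)>0$ whenever $0<Q_0(A)<1$, so $L>0$. In both cases above, $J$ is therefore unbounded. Since $J$ is monotone, $J(t)\to\infty$ as $t\to0$, and Lemma 5 gives $\mathrm{ESS}_n\to\infty$. ∎

### A.3 Extremal Constraints and Unreliability

*Proof of Proposition 2.* *(i) Given specificity.* Let $f$ be a probability density whose covariance has finite trace $v$. Let $r_s$ be the radius of a ball with the volume of $\{f>s\}$, and let $\pi(ds)=|\{f>s\}|\,ds$, a probability measure on $(0,\infty)$. By (F2), $V(f)\ge\int(d/r_s)\,\pi(ds)$. Among sets of a given volume, a ball centered at the mean of $f$ has the least second moment about that point. Hence $v\ge\frac d{d+2}\int r_s^2\,\pi(ds)$, and Jensen's inequality gives
$$V(f)\ge d\sqrt{\frac{d}{(d+2)\,v}} .\tag{10}$$
Applying this to $f=q_0\mathbf 1_{A_m}/a_m$ and using (F2),
$$\frac{\operatorname{Per}(A_m)}{a_m}\ge d\sqrt{\frac d{(d+2)\,v_m}}-\frac{c_0}{a_m}\int_{A_m}\|w\|\,dQ_0 .$$
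The last term averages to $c_0\mathbb E\|w\|\le\sqrt{c_0d}$.

Fix $\delta\in(0,1]$ and let $\gamma=P(a_M\le\delta)$. Since $\mathbb Ev_M\le d/c$, Hölder's inequality gives $\mathbb E[v_M^{-1/2}\mathbf 1_{\{a_M\le\delta\}}]\ge\gamma^{3/2}\sqrt{c/d}$. Restricting (1) to $\{a_M\le\delta\}$, we obtain
$$L\ge\kappa(p,\delta)\Big(\gamma^{3/2}\sqrt{\tfrac c{d+2}}-\sqrt{\tfrac{c_0}d}\Big).\tag{11}$$
For $p=1$, the choice $\delta=1$ gives the stated lower bound.

For general $p$, suppose $a_m>\delta$. Then $Q_0(\cdot\mid A_m)$ has density at most $(2\pi\tau_0^2)^{-d/2}/\delta$. Comparison with a uniform density of that height on a ball gives $v_m\ge b\tau_0^2$, where $b=b(d,\delta)>0$. By Markov's inequality, $1-\gamma\le d/(bc\tau_0^2)$, uniformly over the constraints considered. Letting $\tau_0\to\infty$ and then $\delta\to0$ in (11) gives $\liminf L_{\min}\ge p\kappa_0\sqrt{c/(d+2)}$.

For the upper bound, take the centered ball of radius $r=\sqrt{(d+2)/c}$. When this tolerance is relevant, estimating $w$ by $m$ has error $dr^2/(d+2)=d/c$, so its specificity is at least $c$. Its boundary area is $d/r$, so $L\le p\kappa_0/r$.

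*(ii) Statements.* For a statement, $L=d^{-1}\sum_m\kappa(p,a_m)\operatorname{Per}(A_m)$. The yes/no case follows from (F1) applied to $Q_0$, including its equality case.

For $2\le k\le d+1$, Milman and Neeman (2022) prove that the Voronoi cells of $k$ equidistant points minimize total Gaussian perimeter among partitions of $\mathbb R^d$ with the same cell probabilities. For equal probabilities we take the points centered at the origin. After scaling by $\tau_0$, this partition has the same perimeters as the partition of standard Gaussian $\mathbb R^k$ by the largest coordinate. Each interface there has Gaussian area $\sqrt2\int\varphi^2\Phi^{k-2}$ and bounds two cells. Hence
$$\sum_m\operatorname{Per}(A_m)=\sqrt{2c_0}\,k(k-1)\int\varphi^2\Phi^{k-2}=\sqrt{2c_0}\,\mathbb E\max_{j\le k}\xi_j ,$$
where the last step is integration by parts.

*(iii) Convex tolerances.* Here $L=\kappa_0|\partial\Omega|/(d|\Omega|)$. The lower bound is (10) for the uniform density on $\Omega$, and the ball gives equality. A convex body whose uniform distribution has covariance $\tau^2I_d$ contains the ball of radius $r=\tau\sqrt{(d+2)/d}$ about its centroid (Kannan et al., 1995, Theorem 4.1). The divergence theorem then gives $d|\Omega|\ge r|\partial\Omega|$, which is the upper bound. Every facet of the regular simplex with this covariance lies at distance exactly $r$ from the centroid, so the simplex gives equality. ∎

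*Proof of Corollary 3.* By Proposition 1(ii), $\rho(p)$ is the ratio of the two coefficients. In part (i), this ratio is $\kappa(p,1/2)/\kappa_0$. Averaging the integrand of $\kappa(p,1/2)$ over $z$ and $-z$ gives the stated formula. The integral in that formula is strictly increasing in $p$ and equals $\kappa_0/2$ at $p=1$, so $\rho(p)<p^2$. In part (ii), $a_m\le|\Omega|(2\pi\tau_0^2)^{-d/2}$ for every $m$, so $\kappa(p,a_m)\to p\kappa_0$ uniformly. ∎

### A.4 Attainable Growth

*Proof of Proposition 4.* *(i) The upper bound.* Suppose first that $p<1$, so that $1-p\le r_m\le1/a_m$. Fact (F3) with $F(s)=s\log s$ and $t=\tau_0^2$ gives
$$\frac12\int_0^{\tau_0^2}J(t)\,dt=\sum_ma_m\int r_m\log r_m\,dQ_0\le\sum_ma_m\log\frac1{a_m}.$$
Fatou's lemma extends the bound to $p=1$. Since $J$ is nonincreasing and integrable, $tJ(t)\to0$ as $t\to0$, and the terms $J(1/(2n))/n^2$ are summable over large $n$. By (2), $n\Delta_n\to0$ and $\sum_n\Delta_n<\infty$. Both claims now follow from (3).

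*(ii) The construction.* Part (i) gives necessity. For sufficiency, set $N_{-1}=0$ and
$$N_j=\Big\lceil\frac{g(4^j)}{2^j\,g(1)}\Big\rceil\qquad(j\ge0).$$
The hypotheses give $N_j\le N_{j+1}\le2N_j$, $2^jN_j=\Theta(g(4^j))$ and $\sum_j2^{-j}N_j<\infty$.

Starting at $0$, lay intervals, which we call tiles, end to end. Use $N_j-N_{j-1}$ tiles of length $2^{-j}$, for $j=0,1,\ldots$ in turn. They fill a bounded interval $[0,b)$. Let $A$ be the union of the left halves of the tiles. The statement says whether $w_1\in A$.

The integrals defining $J$ are now one-dimensional, and
$$p^2\int(u')^2\,d\nu_t\le J(t)\le\int\frac{(u')^2}{u(1-u)}\,d\nu_t .$$
For $t\le\tau_0^2/2$, the density of $\nu_t$ is bounded above on $\mathbb R$ and bounded below on $[0,b]$. Let $h=2^{-j}$ with $j$ large. We show that $J(h^2)=\Theta(N_j/h)$. Call a tile *long* if its length is at least $h$, and *short* otherwise. There are $N_j$ long tiles.

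For the lower bound, take $t=(h/8)^2$ and let $z$ be the midpoint of a long tile. Then $u(z-h/4)\ge0.95$ and $u(z+h/4)\le0.05$. By Cauchy–Schwarz, the integral of $(u')^2$ between these points is at least $1/h$. These intervals are disjoint, so $J(4^{-j-3})$ is at least a constant times $2^jN_j$. Since $N_{j+3}\le8N_j$, the lower bound follows.

For the upper bound, take $t=h^2$. Let $R$ be the interval covered by the short tiles. Let $Z$ consist of $b$ and the endpoints and midpoints of the long tiles, so that $|Z|\le2N_j+2$. Let $D$ be the set of points of $R$ at distance at least $2h$ from its ends. We bound the integral separately outside and inside $D$.

Suppose $x\notin D$ lies at distance $s$ from $Z$. Either $s<2h$, or $\mathbf 1_A$ is constant on $(x-s,x+s)$, in which case $\min(u,1-u)\le2\Phi(-s/h)$. We have $|u'|\le\mathcal U(u)/h$, since the bound $\theta\le1$ in Lemma 6 holds for every set. We also have $\mathcal U(u)^2/(u(1-u))\le C\sqrt{\min(u,1-u)}$. In both cases, therefore,
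$$\frac{(u')^2}{u(1-u)}\le\frac{C'}{h^2}\,e^{-s^2/(4h^2)} .$$
The integral over the complement of $D$ is thus $O(|Z|/h)=O(N_j/h)$.

If $x\in D$, whole tiles cover a length of at least $3h$ in $[x-2h,x+2h]$. Both $u(x)$ and $1-u(x)$ are then at least $\varphi(2)$, so it suffices to bound $\|u'\|_2^2$. Write $\mathbf 1_A=f+e$, where $f=1/2$ on $R$ and $f=\mathbf 1_A$ elsewhere. The step function $f$ jumps only at points of $Z$, so
$$\|(P_tf)'\|_2^2\le\|(P_tf)'\|_\infty\,\|(P_tf)'\|_1\le|Z|/h .$$
The function $e$ integrates to zero over each short tile. Its antiderivative $E$ therefore vanishes outside $R$ and is at most $2^{-i}$ in absolute value on a tile of length $2^{-i}$. Since $N_i\le2^{i-j}N_j$ for $i>j$,
$$\|E\|_2^2\le\sum_{i>j}N_i8^{-i}\le N_jh^3 .$$
Young's inequality gives $\|(P_te)'\|_2=\|(P_tE)''\|_2\le Ch^{-2}\|E\|_2$. Thus $\|u'\|_2^2=O(N_j/h)$, which completes the upper bound.

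We have shown that $J(4^{-j})=\Theta(g(4^j))$. Since $J$ is monotone and $g(n)\le g(n')\le4g(n)$ for $n\le n'\le4n$, Equation (2) gives $n^2\Delta_n=\Theta(g(n))$. By part (i) and (3), $\mathrm{ESS}_n=\Theta(g(n))$.

*(iii) Oscillation.* Let $f:\mathbb R^d\to[0,1]$ have mean $a\in(0,1)$ under $Q_0$. Let $\mathrm{ESS}_n(f)$ be the ESS of the description that, when relevant, answers yes with probability $f(w)$. Its two densities are $pf/a+1-p$ and $p(1-f)/(1-a)+1-p$.

For fixed $n$, $\mathrm{ESS}_n(f)$ is continuous along weak-$*$ convergent sequences of such functions. Indeed, the numerators and the positive denominators in (4) converge for each $D_n$, and the conditional mean square of the shift is at most $d\tau_0^2$. Hence $\Delta_n$ converges, and so does the ESS.

The sets with $0<Q_0(A)<1$, taken modulo null sets with distance $Q_0(A\triangle A')$, form an open subset of a complete metric space. In this space, the families
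$$\mathcal G_N=\{A:\mathrm{ESS}_n(\mathbf 1_A)<g_n\text{ for some }n>N\},\qquad \mathcal H_N=\{A:\mathrm{ESS}_n(\mathbf 1_A)>h_n\text{ for some }n>N\}$$
are open. By Baire's theorem, it suffices to show that each is dense.

For $\mathcal G_N$, approximate a given $\mathbf 1_A$ in $L^1(Q_0)$ by a Lipschitz function $f$ bounded away from $0$ and $1$. For this $f$, the function $J$ is bounded, so $\mathrm{ESS}_n(f)$ is bounded by Lemma 5. Choose $n>N$ with $\mathrm{ESS}_n(f)<g_n$. Because $Q_0$ has no atoms, there are sets $A_i$ with $\mathbf 1_{A_i}\to f$ in the weak-$*$ sense. Then $A_i\in\mathcal G_N$ for large $i$, and $Q_0(A_i\triangle A)\to\int|f-\mathbf 1_A|\,dQ_0$, which can be made arbitrarily small.

For $\mathcal H_N$, fix a cube of arbitrarily small probability, and let $t=3/(2n)$. Cut the cube into slabs of width $8\sqrt t$ perpendicular to the first axis. Alter $A$ inside the cube so that it contains exactly every other slab. For large $n$, inside the concentric cube of half the side length, $u$ is alternately above $0.9$ and below $0.1$ on the central planes of the slabs. Cauchy–Schwarz along lines parallel to the first axis gives $J(t)\ge b'/t$, with $b'>0$ independent of $n$. The bounds of Lemma 5 are uniform over descriptions, so the altered set has $\mathrm{ESS}_n\ge b'n/(4d)>h_n$ for large $n$. ∎
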